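# Scalable second-order consensus of tree hierarchies with reverse edges of bounded span

Claude

*Autonomous unpublished manuscript*

**Abstract.** One long reverse edge is known to destroy scalable second-order consensus under the relative velocity protocol. We determine what short reverse edges can do. The hierarchy is a directed tree with unit weights. Each agent receives reverse edges of total weight at most $w$ from its own descendants at most $s\ge2$ levels below it. On chains with at least $2s-1$ agents and $w\ge1$, the worst-case gain ratio needed for consensus is $((1+w)^{s-1}-1)/w$ up to absolute constants, whatever the group size and the number of reverse edges. On chains, span two is tolerated with arbitrary reverse weights, and span three is not. On general trees with $sw>1$, fixed gains exist if and only if a parameter called the fork height stays bounded, and we find the exact exponential growth rate in this parameter. Finally, we construct groups with unit weights and span two whose required gain ratio is exponential in the number of agents.

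## 1. Introduction

In a hierarchical group, such as a pigeon flock [2], influence runs mainly from higher ranks to lower ranks. Reports that travel the other way are modelled as *reverse edges* added to a directed acyclic graph [3]. Their effect on the rate of first-order consensus was studied in [3–5]. In particular, Hao et al. [5] showed that, on a chain with two reverse edges, the rate is determined by their ranges and relative position. For double integrators with the relative velocity protocol [6], reverse edges can prevent consensus altogether, because the ratio $\beta^2/\alpha$ of the control gains must exceed a threshold set by the non-real Laplacian eigenvalues [7]. Dubey et al. [8, 9] analysed this effect on chains with one or two reverse edges.

Wang et al. [1] asked when gains fixed in advance continue to work as the group grows. They proved that the relative velocity protocol can fail to have this property. Their example is a chain with one reverse edge spanning $s$ levels, whose threshold is $\frac12\cot^2\frac{\pi}{s+1}$. It rests on the fragility of directed rings, for which see also [10, 11]. They attributed the failure to the growing span [1, Remark 4]. They also proved that directed stars with equal weights are scalable, and suggested that scalability is related to the height of the hierarchy [1, Remark 5].

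This leaves open whether a growing span is necessary for failure, and whether the quadratic threshold is the worst possible. The spectral results known to us do not decide these questions. The theorem of Kellogg and Stephens [12] confines the eigenvalues to a sector when all cycles are short, but non-real eigenvalues can approach the origin inside a sector. The conditions of [13] for a real spectrum exclude even a directed triangle. The size-independent condition of [14] concerns rings with a regular pattern of arcs.

We answer both questions for trees with unit weights in which agents report to their own ancestors. On a chain, every reverse edge is of this kind. Let $s\ge2$ bound the span, and let $w$ bound the total reverse weight received by an agent. There are three contributions.

- On chains with at least $2s-1$ agents and $w\ge1$, the worst threshold is $((1+w)^{s-1}-1)/w$ up to absolute constants (Theorem 2). For $w=1$, this raises the lower bound of [1] from order $s^2$ to order $2^s$, and the order cannot be raised further. For span two, $\beta^2/\alpha\ge1/2$ suffices for reverse edges of any weight.
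- On trees with $sw>1$, one plus the worst threshold has order $\rho^\eta$, where $\eta$ is the fork height and $\rho=\rho(s,w)>1$ is explicit (Theorem 3). Thus bounded height is sufficient for scalability in this model, but it is not necessary.
- With branching, unit weights and span two already force thresholds of order at least $((1+\sqrt5)/2)^{n/3}$ on $n$ agents (Theorem 4). The example of [1] uses span $n-1$ to reach order $n^2$.

The upper bounds rest on the fact that all eigenvalues in an explicit disc around the origin are real (Theorem 1). Several ingredients are classical. We use the first-passage recursion for Markov chains that move towards the root one step at a time; see [15] for such chains on trees. Lemma 2 is in the spirit of the angle argument of Dmitriev and Dynkin [16]. The examples use the familiar exponential time needed to escape against a drift.

Section 2 contains definitions and preliminary lemmas, and Section 3 states the problem. The results are proved in Section 4. Section 5 concludes.

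**Notations.** The imaginary unit is $\mathbf j$, and $\arg$ takes values in $(-\pi,\pi]$. The all-one vector is $\mathbf 1$. Inequalities between vectors or matrices are entrywise. We write
$$\Pi_\vartheta=\{z\in\mathbb C:\operatorname{Im}(e^{-\mathbf j\vartheta}z)\ge0\}.$$
The set $\mathcal B_R$ consists of the analytic functions on $|z|<R$ that have real Taylor coefficients, vanish at $0$, and have modulus at most $1$. Empty sums are $0$ and empty products are $1$.

## 2. Preliminaries

Let $\mathcal T$ be a tree on $\{1,\dots,n\}$ with root $1$. Each vertex $i\ne1$ receives information from its parent $p(i)<i$ with weight $1$. The chain $P_n$ is the tree with $p(i)=i-1$.

We write $k\succ i$ if $k$ is a descendant of $i$, which always means $k\neq i$. Then $d(i,k)$ is their distance, and $(i,k]$ is the set of vertices other than $i$ on the path from $i$ to $k$. The subtree $\mathcal T_i$ consists of $i$ and its descendants. Let $h(i)$ be the largest number of vertices on a downward path starting at $i$.

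**Definition 1.** The *fork height* $\eta(\mathcal T)$ is the largest value of $\min\{h(k),h(k')\}$ over pairs of distinct children $k,k'$ of a non-root vertex. It is $0$ if there is no such pair.

Adding reverse edges to $\mathcal T$ gives a *mixed graph* $\bar{\mathcal G}$. Let $b_{ik}\ge0$ be the weight of the reverse edge that $i$ receives from $k$. Throughout, $s\ge2$ is an integer and $w>0$.

**Assumption 1.** If $b_{ik}>0$, then $k\succ i$ and the *span* $d(i,k)$ is at most $s$. Moreover, $\sum_k b_{ik}\le w$ for every $i$.

The Laplacian $L$ of $\bar{\mathcal G}$ acts by
$$(Lx)_i=(x_i-x_{p(i)})+\sum_k b_{ik}(x_i-x_k),\tag{1}$$
with the first term omitted for $i=1$. Since $\bar{\mathcal G}$ has a spanning tree, $0$ is a simple eigenvalue and the other eigenvalues have positive real parts.

We use the following standard fact on M-matrices [17, Chapter 6]. If a real matrix $A$ has nonpositive off-diagonal entries and $AV>0$ for some $V>0$, then $A$ is invertible and $A^{-1}\ge0$.

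Define
$$H_r=\sum_{k=0}^{r-2}(1+w)^k=\frac{(1+w)^{r-1}-1}{w}\qquad(r\ge1).$$
Also put $t_m=0$ for $m<0$, and for $m\ge0$ put
$$t_m=1+w(t_{m-1}+\dots+t_{m-s}),\qquad \tau_m=\sum_{k=0}^{m-1}t_k.$$
If $sw>1$, let $\rho>1$ be the solution of
$$w(\rho^{-1}+\dots+\rho^{-s})=1.\tag{2}$$
The generating function of $(t_m)$ is $(1-z)^{-1}(1-wz-\dots-wz^s)^{-1}$. Its only pole in $|z|\le1/\rho$ is the simple pole $1/\rho$. Hence, for $sw>1$, both $t_m/\rho^m$ and $\tau_m/\rho^m$ have finite positive limits.

**Lemma 1.** Under Assumption 1, every eigenvalue of $L$ satisfies $|\operatorname{Im}\lambda|\le\cot\frac{\pi}{s+1}\operatorname{Re}\lambda$.

**Proof.** The theorem of Kellogg and Stephens [12] concerns a nonnegative matrix with spectral radius $\mu$ whose longest simple cycle has length $m$. If $m\le2$, the spectrum is real. Otherwise every eigenvalue $z$ satisfies $\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/m)\le\mu$. We apply this to $\mu I-L$ for large $\mu$, so it suffices to show $m\le s+1$.

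Traverse a simple cycle by stepping from receivers to senders, starting at a vertex $i$ of least depth. The first step leads to some $k\succ i$ with $d(i,k)\le s$. A subtree $\mathcal T_l$ can be left only by the step from $l$ to $p(l)$. The cycle therefore contains this step for every $l\in(i,k]$, and its length is $d(i,k)+1$. ∎

**Lemma 2.** Let $0<\vartheta<\pi/2$ and $c_1,\dots,c_r\in\Pi_\vartheta$. Put $f_l=(1-c_l)^{-1}$, $\phi_l=\arg f_l$ and $F=\prod_l f_l$. Then $\phi_l\in(-\vartheta,\pi-\vartheta)$. Moreover, $F-1\in\Pi_\vartheta$ if either of the following holds:

(a) $\sum_l\phi_l\le\pi$;

(b) for some integer $m\ge0$, $\sum_{l>m}\phi_l\le\pi$ and $\cot\vartheta\le\frac{\pi}{4(m+1)}$.

**Proof.** The condition $c_l\in\Pi_\vartheta$ reads $|f_l|\le\sin(\vartheta+\phi_l)/\sin\vartheta$. This gives the range of $\phi_l$. With $\Phi=\sum_l\phi_l$, the condition $F-1\in\Pi_\vartheta$ reads
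$$|F|\sin(\vartheta-\Phi)\le\sin\vartheta.$$
We may assume that the left side is positive. Then $\Phi=2\pi N+\Phi_0$ with $N\in\mathbb Z$ and $\vartheta-\Phi_0\in(0,\pi)$. Since $(\ln\sin)''\le-1$ on $(0,\pi)$,
$$\ln\frac{\sin(\vartheta+y)}{\sin\vartheta}\le y\cot\vartheta-\frac{y^2}{2}\qquad(0<\vartheta+y<\pi).$$
Adding these inequalities for $y=\phi_1,\dots,\phi_r,-\Phi_0$ gives
$$\ln\frac{|F|\sin(\vartheta-\Phi)}{\sin\vartheta}\le2\pi N\cot\vartheta-\frac12\Big(\Phi_0^2+\sum_l\phi_l^2\Big).\tag{3}$$
The right side is nonpositive if $N\le0$. This covers (a), because $\Phi_0>-\pi$.

In case (b) with $N\ge1$, we have $\sum_{l\le m}\phi_l-\Phi_0\ge(2N-1)\pi\ge N\pi$. By Cauchy–Schwarz, the sum of squares in (3) is at least $N^2\pi^2/(m+1)$. The right side of (3) is again nonpositive. ∎

**Lemma 3.** Let $G\in\mathcal B_R$ and $\lambda=|\lambda|e^{\mathbf j\theta}$, with $\theta>0$ and $|\lambda|\le R/5$. Then $G(\lambda)\ne1$ and $|\arg(1-G(\lambda))|\le2\theta|\lambda|/R$.

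**Proof.** Put $\varepsilon=|\lambda|/R$. The Schwarz lemma gives $\operatorname{Re}(1-G(\lambda))\ge1-\varepsilon$. Cauchy's estimates give
$$|\operatorname{Im}G(\lambda)|\le\sum_{k\ge1}\varepsilon^k|\sin k\theta|\le\frac{\theta\varepsilon}{(1-\varepsilon)^2}.$$
The claim follows from $(1-\varepsilon)^{-3}<2$. ∎

## 3. Problem statement

The agents obey
$$\dot x_i=v_i,\qquad \dot v_i=-\alpha(Lx)_i-\beta(Lv)_i,\tag{4}$$
which is the relative velocity protocol with gains $\alpha,\beta>0$. Second-order consensus means that all differences $x_i-x_j$ and $v_i-v_j$ tend to zero for every initial state. By [7], it holds if and only if
$$\frac{\beta^2}{\alpha}>\kappa(\bar{\mathcal G}):=\max_{\lambda}Q(\lambda),\qquad Q(\lambda)=\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2\operatorname{Re}\lambda},\tag{5}$$
where $\lambda$ ranges over the nonzero eigenvalues of $L$. By conjugation, only eigenvalues with $\theta=\arg\lambda\in(0,\pi/2)$ need to be considered. For these,
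$$Q(\lambda)\le\frac{\tan\theta}{|\lambda|}.\tag{6}$$
Note also that $Q(z/t)=tQ(z)$ for $t>0$.

**Definition 2.** The *worst-case threshold* $K(\mathcal T,s,w)$ is the supremum of $\kappa(\bar{\mathcal G})$ over the mixed graphs on $\mathcal T$ that satisfy Assumption 1. A family of trees is *$(s,w)$-scalable* if one pair of gains gives consensus on all these mixed graphs for all trees of the family.

By (5), a family is $(s,w)$-scalable exactly when $K$ is bounded on it. Our problem is to find the order of $K$.

**Remark 1.** In [1], an agent receives at most $\xi$ reverse edges, each of weight at most $\bar a_r$. This implies our weight bound with $w=\xi\bar a_r$. As in [1], reverse weights have no positive lower bound, and scalability concerns asymptotic consensus only.

## 4. Main results

We first develop a test showing that a given non-real number is not an eigenvalue. We then apply it to chains and trees, and construct matching examples.

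Fix a mixed graph satisfying Assumption 1, a number $\lambda$ with $\theta=\arg\lambda\in(0,\pi/2)$, and $\delta\in(0,\theta/2]$. Let
$$\mathcal C=\Pi_\theta\cap\Pi_{\theta-2\delta}.$$
This is the convex cone of directions from $\theta$ to $\pi+\theta-2\delta$. It contains $\lambda$, but neither $1$ nor $-\lambda$. Working upwards from the leaves, define
$$c_i=\lambda+\sum_k b_{ik}(F_{ik}-1),\qquad F_{ik}=\prod_{l\in(i,k]}\frac1{1-c_l}.\tag{7}$$
Put $\phi_l=\arg\frac1{1-c_l}$ and $\Phi_{ik}=\sum_{l\in(i,k]}\phi_l$, with $F_{ii}=1$ and $\Phi_{ii}=0$.

Call $i$ *good* if all its descendants are good and $F_{ik}-1\in\mathcal C$ whenever $k\succ i$ and $d(i,k)\le s$. Leaves are good. A good vertex has $c_i\in\lambda+\mathcal C\subset\mathcal C$. Thus $c_i\ne0,1$, and the recursion can continue.

If $u\ne1$ is good, induction from the leaves shows that the rows of $Lx=\lambda x$ indexed by $\mathcal T_u$ are equivalent to $x_{p(l)}=(1-c_l)x_l$ for $l\in\mathcal T_u$. If the root is good, its row becomes $c_1x_1=0$, which forces $x=0$. Hence *if the root is good, $\lambda$ is not an eigenvalue.*

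When $\delta=\theta/2$, there is a simple criterion:

> (G) If all descendants of $i$ are good, and $\Phi_{ik}\le\pi$ whenever $k\succ i$ and $d(i,k)\le s$, then $i$ is good.

Indeed, $c_l\in\Pi_0$ gives $\phi_l\ge0$. So $0\le\Phi_{ik}\le\pi$ and $F_{ik}-1\in\Pi_0$. Lemma 2(a) gives $F_{ik}-1\in\Pi_\theta$.

The main task is to bound $\Phi_{ij}$ without any bound on the depth of the tree below $j$. Let $i=i_0,i_1,\dots,i_r=j$ be a downward path with $1\le r\le s$, and suppose that all descendants of $i$ are good. For $k\in\mathcal T_{i_1}$, let $\nu(k)$ be the largest $m\le r$ with $k\in\mathcal T_{i_m}$, and put $\psi_k=F_{i_{\nu(k)}k}$. For $1\le m\le l\le r$, define
$$B_{ml}=\sum_{k:\,\nu(k)>l}b_{i_mk},\qquad \gamma_{ml}=\lambda+\sum_{k:\,\nu(k)\le l}b_{i_mk}(\psi_k-1),$$
$$D_1=1,\qquad \Gamma_l=\sum_{m\le l}\gamma_{ml}D_m,\qquad D_{l+1}=1-\Gamma_l+\sum_{m\le l}B_{ml}D_m.\tag{8}$$
The numbers $D_1,\dots,D_r$ involve none of the $c_k$ with $k\in\mathcal T_j$. On a chain, $\gamma_{ml}=\lambda$ for all $l<r$.

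**Lemma 4.** In this setting the following hold.

(a) $1-1/F_{ij}=\sum_{m=1}^rD_m\gamma_{mr}$, and each $\gamma_{mr}$ lies in $\mathcal C$.

(b) Let $R\ge5|\lambda|$ and $2\theta|\lambda|/R\le\delta$. Suppose that each $\gamma_{ml}$ with $l<r$ is the value at $\lambda$ of a function $\gamma_{ml}(\cdot)$ with $2H_r\gamma_{ml}(\cdot)\in\mathcal B_R$. Then $\Phi_{ij}<\pi-\theta+\delta$.

**Proof.** (a) Put $z_m=1/F_{i_mj}$ and $e_m=z_m-z_{m-1}$. By (7),
$$e_m=c_{i_m}z_m=\lambda z_m+\sum_k b_{i_mk}\big(\psi_kz_{\nu(k)}-z_m\big).$$
Substituting $z_m=1-\sum_{l>m}e_l$ gives
$$e_m=\gamma_{mr}+\sum_{l=m+1}^r(B_{m,l-1}-\gamma_{m,l-1})e_l.$$
Multiply by $D_m$ and sum over $m$. By (8),
$$\sum_m D_me_m=\Gamma_r+\sum_l(D_l-1)e_l.$$
Hence $\Gamma_r=\sum_le_l=1-z_0$, which is the stated identity.

If $b_{i_mk}>0$, then $i_{\nu(k)}$ is good and lies within distance $s$ of $k$. Thus $\psi_k-1\in\mathcal C$, and $\gamma_{mr}\in\mathcal C$.

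(b) Use (8) to regard $D_1,\dots,D_r$ and $\Gamma_1,\dots,\Gamma_{r-1}$ as functions on $|z|<R$. We claim that $|D_m|\le2(1+w)^{m-1}$. This is true for $m=1$. If it holds for all $m\le l$, where $l<r$, then
$$|\Gamma_l|\le H_{l+1}/H_r\le1,\qquad |D_{l+1}|\le2+2wH_{l+1}=2(1+w)^l.$$
This proves the claim and shows that $\Gamma_l\in\mathcal B_R$ for $l<r$.

By Lemma 3, $|\arg(1-\Gamma_l(\lambda))|\le\delta$. Since $B_{ml}\ge0$, induction in (8) gives $|\arg D_m(\lambda)|\le\delta$ for $m\le r$. Put $\vartheta=\theta-\delta$. A rotation by at most $\delta$ maps $\mathcal C$ into $\Pi_\vartheta$, so (a) gives $1-1/F_{ij}\in\Pi_\vartheta$.

Each final segment $i_m,\dots,i_r$ inherits the hypotheses, because its coefficients $\gamma$ are among those of the whole path and $H_{r-m}\le H_r$. By the first assertion of Lemma 2, all the numbers $\arg F_{i_mj}$ and $\phi_{i_{m+1}}$, $0\le m<r$, lie in $J=(-\vartheta,\pi-\vartheta)$.

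Suppose that $\Phi_{i_{m+1}j}\in J$, as is true for $m+1=r$. Then $\Phi_{i_mj}=\phi_{i_{m+1}}+\Phi_{i_{m+1}j}$ differs from $\arg F_{i_mj}$ by less than $2\pi$. The two numbers are congruent modulo $2\pi$, so they are equal. Downward induction on $m$ gives $\Phi_{ij}\in J$. ∎

We can now exclude non-real eigenvalues near the origin.

**Theorem 1.** Suppose that Assumption 1 holds. Put $\eta=\eta(\mathcal T)$ and
$$\Lambda=10H_s\big(1+2(1+w)\tau_\eta\big).$$
Every eigenvalue of $L$ with $|\lambda|\le1/\Lambda$ is real. Consequently,
$$K(\mathcal T,s,w)\le\frac{s+1}{\pi}\Lambda.$$

**Proof.** Let $\theta=\arg\lambda\in(0,\pi/2)$ and $|\lambda|\le1/\Lambda$. Take $\delta=\theta/2$ and $R=5/\Lambda$. Call a non-root vertex $u$ *short* if $h(u)\le\eta$, and *tall* otherwise. Descendants of short vertices are short. A non-root vertex has at most one tall child.

First consider a short vertex $u$. Let $A$ be the principal submatrix of $L$ on $\mathcal T_u$. For $k\in\mathcal T_u$ at distance $d$ from $p(u)$, put $V_k=\tau_\eta-\tau_{\eta-d}>0$. Then
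$$(AV)_k\ge t_{\eta-d}-w(t_{\eta-d-1}+\dots+t_{\eta-d-s})=1.$$
Thus $A^{-1}\ge0$ and $\|A^{-1}\|_\infty\le\tau_\eta$.

We have $R\tau_\eta\le1/2$. For $|z|<R$ and $x_{p(u)}=1$, the rows of $Lx=zx$ indexed by $\mathcal T_u$ therefore have the unique solution
$$x(z)=\mathbf 1+z(A-zI)^{-1}\mathbf 1,\qquad |x_k(z)-1|\le2\tau_\eta|z|.\tag{9}$$
In particular, $1-x_k(\cdot)\in\mathcal B_R$. If $u$ is good, uniqueness gives $F_{p(u)k}=x_k(\lambda)$, and Lemma 3 gives $|\arg F_{p(u)k}|\le\theta/2$. Each $\phi_k$ is then the difference of two consecutive such arguments. Summing along a path,
$$\Phi_{p(u)k}\le\theta/2\qquad(k\in\mathcal T_u).\tag{10}$$

Now suppose that all descendants of $i$ are good, and let $k\succ i$ with $d(i,k)\le s$. Let $j$ be the last tall vertex of $(i,k]$, or $j=i$ if there is none. By (10), $\Phi_{jk}\le\theta/2$.

If $j\ne i$, write the path to $j$ as $i_0,\dots,i_r$. For $1\le m<r$, the non-root vertex $i_m$ has the tall child $i_{m+1}$, so its other children are short. By (9), each $\gamma_{ml}$ with $l<r$ extends to an analytic function with real coefficients satisfying
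$$|\gamma_{ml}(z)|\le(1+2w\tau_\eta)|z|\le\frac1{2H_s}\qquad(|z|<R).$$
Lemma 4(b) gives $\Phi_{ij}<\pi-\theta/2$. This inequality also holds if $j=i$.

Hence $\Phi_{ik}<\pi$, and $i$ is good by (G). By induction the root is good, so $\lambda$ is not an eigenvalue. The bound on $K$ follows from (6) and Lemma 1. ∎

The lower bounds share one building block. Let $k_0,\dots,k_h$ be a downward path. We call $k_1,\dots,k_h$ an *arm of length $h$ at $k_0$* if

- each $k_l$ with $1\le l<h$ receives exactly one reverse edge, of weight $w$, from $k_{\min\{l+s,h\}}$;
- $k_h$ receives no reverse edge.

Define polynomials in $\lambda$ by
$$y_m=1\quad(m\le0),\qquad y_{m+1}=(1+w-\lambda)y_m-wy_{m-s}\quad(m\ge0).\tag{11}$$
If $y_h\ne0$, the rows $k_1,\dots,k_h$ of $Lx=\lambda x$ are solved by
$$x_{k_l}=x_{k_0}\,y_{h-l}/y_h.\tag{12}$$

If all reverse edges lie inside a connected part of the tree containing the root, then $L$ is block triangular. It then suffices to find an eigenvalue of the block belonging to that part.

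**Theorem 2.** (a) There is an absolute constant $C_0>0$ such that, for all $s\ge2$, $w\ge1$ and $n\ge2s-1$,
$$C_0\,\frac{(1+w)^{s-1}-1}{w}\le K(P_n,s,w)\le300\,\frac{(1+w)^{s-1}-1}{w}.$$
The upper bound holds for every $n$.

(b) On $P_n$ with reverse edges of span at most two, of any number and any weights, system (4) reaches consensus whenever $\beta^2/\alpha\ge1/2$.

**Proof.** Write $H=H_s$.

*Upper bound in (a).* Let $\lambda$ be an eigenvalue with $\theta=\arg\lambda\in(0,\pi/2)$, and put $\delta=\pi/2-\theta$. By (6), $Q(\lambda)\le1/(\delta|\lambda|)$. A chain has $\eta=0$, so Theorem 1 gives $|\lambda|>1/(10H)$. This settles the case $\delta\ge1/30$.

Let $\delta<1/30$, and use this $\delta$ to define $\mathcal C$. Put $m=\lfloor1/(5\delta)\rfloor-1\ge5$. We claim that
$$|\lambda|>\frac{\delta\,2^m}{2\pi H}.\tag{13}$$

Suppose not, and take $R=2^m/(2H)$. Then $|\lambda|/R\le\delta/\pi$, so the conditions on $R$ in Lemma 4(b) hold. Since $w\ge1$, we have $H_r\le2^{-m}H$ for $1\le r\le s-m$. The lemma therefore applies, with all the functions $\gamma(z)$ equal to $z$, to paths with at most $s-m$ edges.

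Assume that all descendants of $i$ are good, and let $k\succ i$ with $d(i,k)\le s$. After the first $m$ vertices of $(i,k]$ are removed, the remaining phases sum to at most $\pi$. For both $\vartheta=\theta$ and $\vartheta=\theta-2\delta$,
$$\cot\vartheta\le\tan3\delta\le\frac{12\delta}{\pi}\le\frac{12}{5\pi(m+1)}\le\frac{\pi}{4(m+1)}.$$
Lemma 2(b) gives $F_{ik}-1\in\mathcal C$. By induction every vertex is good, which is a contradiction. This proves (13).

Since $1/\delta<5(m+2)$ and $m\ge5$,
$$Q(\lambda)\le\frac{2\pi H}{\delta^22^m}\le50\pi\frac{(m+2)^2}{2^m}H\le50\pi\cdot\frac{49}{32}H<300H.$$

*Lower bound in (a).* Put $h=s-1$, $q=w/(1+w)$ and $\varepsilon=2q/H\le w$. Make $2,\dots,s$ an arm at $1$, and make $s+1,\dots,2s-1$ an arm at $s$. Add the reverse edge $b_{1,s+1}=\varepsilon$.

With $x_1=1$, formula (12) gives $x_{s+1}=y_{h-1}/y_h^2$. Thus $\lambda$ is an eigenvalue if $y_h\ne0$ and the root row holds, that is,
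$$(\varepsilon-\lambda)y_h^2-\varepsilon y_{h-1}=0.\tag{14}$$
Since $h<s$, recursion (11) gives
$$y_h=1-\lambda\sum_{k=0}^{s-2}(1+w-\lambda)^k,\qquad y_{h-1}=\frac{y_h+w}{1+w-\lambda}.$$

Consider any sequence of pairs $(s,w)$ with $w\ge1$ and $H\to\infty$. Then $s/H\to0$, because $H\ge2^{s-1}-1$. For $\lambda=z/H$, uniformly for bounded $z$,
$$y_h=1-z+o(1),\qquad y_{h-1}=1-(1-q)z+o(1).$$
Multiplied by $H$, the left side of (14) becomes
$$-z\big[(z-1-q)^2+q^2\big]+o(1).$$
As $q\in[1/2,1]$, Rouché's theorem gives a root $z=1+q+\mathbf jq+o(1)$, at which $y_h\ne0$. Moreover,
$$1/Q(1+q+\mathbf jq)=q^{-2}+3q^{-1}+4+2q\le15.$$
So there is an absolute constant $H_*$ such that $K(P_n,s,w)\ge H/16$ whenever $H\ge H_*$.

For $H<H_*$, use the single reverse edge $b_{13}=1$. It gives $\kappa=1/6\ge H/(6H_*)$.

*Part (b).* Let $\theta=\arg\lambda\in(0,\pi/2)$ and $\operatorname{Re}\lambda\le1/2$, and take $\delta=\theta/2$. Suppose that all descendants of $i$ are good. Their phases lie in $[0,\pi)$, so only paths with two edges need to be checked in (G).

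For such a path from $i$ to $j$, the number $D_2=1+B_{11}-\lambda$ has argument in $[-\theta,0]$. Lemma 4(a) gives $1-1/F_{ij}\in\Pi_0$, and hence $\operatorname{Im}F_{ij}\ge0$. Since $0\le\Phi_{ij}<2\pi$, it follows that $\Phi_{ij}\le\pi$.

Every vertex is therefore good, so every non-real eigenvalue has real part greater than $1/2$. By Lemma 1, its argument has modulus at most $\pi/6$. Thus $Q(\lambda)=\sin^2\theta/\operatorname{Re}\lambda<1/2$. ∎

**Remark 2.** For bounded reverse weights on a chain, the growing span in [1, Theorem 2] is necessary for failure. If the weights are unrestricted, two is the largest span that fixed gains tolerate, because (a) gives $K(P_5,3,w)\ge C_0(2+w)$ for $w\ge1$.

Next we show that the dependence on the fork height in Theorem 1 is attained on every tree when $sw>1$.

**Theorem 3.** Let $s\ge2$ and $sw>1$, and let $\rho$ be given by (2). There are constants $C_1,C_2>0$, depending only on $s$ and $w$, such that every tree $\mathcal T$ satisfies
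$$C_1\rho^{\eta(\mathcal T)}\le1+K(\mathcal T,s,w)\le C_2\rho^{\eta(\mathcal T)}.$$
In particular, a family of trees is $(s,w)$-scalable if and only if its fork heights are bounded.

**Proof.** The upper bound follows from Theorem 1 and $\tau_\eta=O(\rho^\eta)$. For the lower bound, we may assume that $h=\eta(\mathcal T)$ is large in terms of $s$ and $w$.

*Step 1: long arms.* The sequence $(t_m)$ satisfies $t_0=1$ and $t_m=(1+w)t_{m-1}-wt_{m-1-s}$ for $m\ge1$. Hence (11) gives
$$y_m=1-\lambda\sum_{k=0}^{m-1}t_{m-1-k}\,y_k.\tag{15}$$
Let $\lambda=z/\tau_h$ with $z$ bounded. By (15),
$$\max_{m\le h}|y_m|\le\prod_{m=1}^h(1+|\lambda|\tau_m)=O(1).$$
Using (15) again gives $y_m=1+O(\rho^{m-h})$ for $0\le m\le h$. A third use gives $y_h=1-z+O(h\rho^{-h})$. Since $\tau_{h-l}/\tau_h\to\rho^{-l}$, it follows that $y_{h-l}(z/\tau_h)\to1-z\rho^{-l}$ for each fixed $l$.

Put $q=1-1/\rho$. Locally uniformly in $\operatorname{Im}z>0$, we obtain
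$$\frac{y_{h-1}}{y_h}\to1+\frac{qz}{1-z},\qquad \frac{y_{h-2}}{y_{h-1}}\to1+\frac{qz}{\rho-z}.\tag{16}$$

*Step 2: the reverse edges.* Choose a non-root vertex $g$ with distinct children $a,a'$ such that $h(a),h(a')\ge h$. Let $u=p(g)$, and let $u=u_0,u_1,\dots,u_d=1$ be the path up to the root. Add the following reverse edges:

- an arm of length $h$ at $g$ starting with $a$, and an arm of length $h-1$ at $g$ starting with $a'$;
- $b_{ga'}=w$ and $b_{ua}=\varepsilon$, where $\varepsilon$ is chosen below;
- for $1\le m\le d$, an edge of weight $w$ received by $u_m$ from $u_{\max\{m-s,0\}}$.

*Step 3: eliminating the ancestors.* Suppose $d\ge1$, and let $A$ be the principal submatrix of $L$ on $u_1,\dots,u_d$. Since $sw>1$, we can fix $\sigma>1$ such that
$$\mu=1+w-\sigma-w\sigma^{-s}>0.$$
The vector $V_m=\sigma^m$ satisfies $AV\ge\mu V$. Hence $A^{-1}\ge0$, and $A^{-1}$ has operator norm at most $1/\mu$ for the norm $\max_m|x_m|/V_m$.

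For $|\lambda|<\mu$, the rows $u_1,\dots,u_d$ are solved by $x_u\big(\mathbf 1+\lambda(A-\lambda I)^{-1}\mathbf 1\big)$. Row $u$ then becomes
$$\lambda M(\lambda)x_u+\varepsilon(x_a-x_u)=0,\qquad M(\lambda)=1+\big((A-\lambda I)^{-1}\mathbf 1\big)_1.\tag{17}$$
If $d=0$, the same equation holds with $M=1$. Uniformly in $d$, we have
$$1\le M(0)\le1+\sigma/\mu,\qquad M(\lambda)=M(0)+O(|\lambda|)\quad(\lambda\to0).$$

*Step 4: a small non-real eigenvalue.* Take $\varepsilon=\chi M(0)/\tau_h$, where $\chi>0$ will depend only on $s$ and $w$. Assumption 1 holds for large $h$.

Set $x_g=1$ and solve the arms by (12). Then $x_a$ and $x_{a'}$ are the two ratios in (16). Row $g$ is solved by $x_u=1-\lambda-w(x_{a'}-1)$. Only (17) remains. Multiplied by $\tau_h/M(0)$, its left side converges, uniformly in $d$, to
$$\frac{(1+wq)z}{(1-z)(\rho-z)}\Big[(z-1)(z-z_1)-\chi'(z-z_2)\Big],$$
where
$$z_1=\frac{\rho}{1+wq},\qquad z_2=\frac{\rho+w}{1+w},\qquad \chi'=\frac{\chi q(1+w)}{1+wq}.$$
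We have $z_2-1>0$ and
$$z_2-z_1=\frac{w^2q}{(1+w)(1+wq)}>0.$$
Choose $\chi$ so that $\chi'=(z_2-1)+(z_2-z_1)$. The bracket then equals
$$(z-z_2)^2+(z_2-1)(z_2-z_1).$$
It has a root $z_*$ with positive real and imaginary parts, depending only on $s$ and $w$.

By Rouché's theorem, $L$ has an eigenvalue $(z_*+o(1))/\tau_h$, where the error is uniform over the trees with fork height $h$. Therefore $K(\mathcal T,s,w)\ge(Q(z_*)+o(1))\tau_h$, and $\tau_h$ has order $\rho^h$. ∎

**Remark 3.** The fork height is at most the height, and it can be much smaller. Chains carrying side branches of bounded height are $(s,w)$-scalable, however long they are. Two chains of length $h$ attached to a common root have fork height $0$. Placing one new agent above that root raises the fork height to $h$. For $sw>1$, this changes the worst-case threshold from bounded to exponential in $h$.

**Remark 4.** If $sw<1$, the family of all trees is $(s,w)$-scalable. Choose $\varepsilon\in(0,1/s)$ so small that
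$$r_0=\varepsilon-w\big((1-\varepsilon)^{-s}-1\big)>0.$$
For $|\lambda|\le r_0$, induction in (7) gives $|c_i|\le\varepsilon$. Hence $\Phi_{ik}\le s\arcsin\varepsilon<\pi$ whenever $d(i,k)\le s$. By (G), all eigenvalues in this disc are real, and Lemma 1 and (6) give $K\le(s+1)/(\pi r_0)$.

In the examples for Theorems 2 and 3, each agent receives at most one reverse edge, but one of these edges is very weak. The last theorem shows that exponential growth does not require weak edges.

**Theorem 4.** There is a constant $C_3>0$ with the following property. For every sufficiently large multiple $n$ of $3$, there is a mixed graph on a tree with $n$ vertices in which all weights equal $1$, every reverse edge goes to a parent or grandparent, each agent receives at most two reverse edges, and
$$\kappa(\bar{\mathcal G})\ge C_3\Big(\frac{1+\sqrt5}{2}\Big)^{n/3}.$$

**Proof.** Let $n=3h$, and build arms with $s=2$ and $w=1$. Then $\rho=(1+\sqrt5)/2$ and $q=1-1/\rho=2-\rho$.

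Give the root a child $g$. At $g$, attach arms of lengths $h$ and $h-1$, with first vertices $a$ and $a'$. At the root, attach an arm of length $h-1$ with first vertex $a''$. This tree has $3h$ vertices. Add $b_{ga'}=b_{1a}=b_{1a''}=1$.

Set $\lambda=z/\tau_h$ and $x_g=1$. Solve the arms by (12), and solve row $g$ by $x_1=1-\lambda-(x_{a'}-1)$. The root row is
$$\lambda x_1+(x_a-x_1)+(x_{a''}-x_1)=0.$$
By (16), its left side converges locally uniformly in $\operatorname{Im}z>0$ to
$$qz\left[\frac1{1-z}+\frac1{\rho-z}+\frac{\rho-(1+q)z}{(\rho-z)^2}\right]
=qz\,\frac{(5-\rho)z^2-(4+3\rho)z+1+3\rho}{(1-z)(\rho-z)^2}.$$
The quadratic has discriminant $17-11\rho<0$, and its roots have positive real part. Let $z_*$ be the root in the upper half-plane. Rouché's theorem gives an eigenvalue $(z_*+o(1))/\tau_h$. Hence $\kappa\ge(Q(z_*)+o(1))\tau_h$, and $\tau_h$ has order $\rho^{n/3}$. ∎

**Remark 5.** These graphs satisfy the bounded-neighbour and bounded-weight assumption of [1]. For large $\beta^2/\alpha$, consensus fails on one of them with $O(\log(\beta^2/\alpha))$ agents. The ring used in [1] needs a number of agents of order $\sqrt{\beta^2/\alpha}$.

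## 5. Conclusion

We studied the relative velocity protocol on trees with unit weights, with feedback of bounded span from descendants to ancestors. On chains with $w\ge1$ and at least $2s-1$ agents, the worst-case gain ratio was determined up to absolute constants. It is exponential in the span and bounded independently of the group size. On general trees with $sw>1$, it is governed by the fork height, with exact growth rate $\rho$. In this model, bounded fork height is the precise form of the height condition suggested in [1].

For general trees at $sw=1$, we have proved only the upper bound of Theorem 1. Reverse edges between different branches, and hierarchies in which an agent has several parents, are not covered.
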